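\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Lb}{\overline{\mathbb L}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\Gc}{\mathcal G}
\newcommand{\St}{\mathcal S}
\newcommand{\Cay}{\mathcal C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Optimal reduction of generalized positive functions]
{Optimal model order reduction of positive and generalized positive
rational functions in the hyperbolic metric}
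\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Psi$ be a matrix-valued generalized positive rational function,
analytic at infinity. We characterize its distance to each class of
generalized positive functions of prescribed degree and inertia, in
particular to the positive functions of degree at most $k$. The distance
is the uniform hyperbolic one, which no passive interconnection can
increase. An approximant within $\artanh t$ exists if and only if the
positive real lemma for a minimal realization of $\Psi$ has two solutions
$P,\tilde P$ for which the inertia of $P-t^2\tilde P$ is within the
prescribed bounds. It is then given by an explicit formula. For a positive
function with positive real characteristic values
$\sigma_1\geq\dots\geq\sigma_n$, the least error of a positive model of
degree at most $k$ lies between $\artanh\sigma_{k+1}$ and
$\sum_{j>k}\artanh\sigma_j$, so it is known exactly for $k=n-1$. Truncation
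obeys twice the upper bound, simultaneously for all realizations sharing two
balanced Lyapunov factors, and this is sharp. No strict positivity is
assumed.
\end{abstract}
\maketitle

\section{Introduction}

The Hankel singular values of a stable system tell how well it can be
approximated by systems of lower order. By the theorems of Adamjan, Arov
and Krein \cite{AAK} and of Glover \cite{Gl}, the least $H^\infty$ error
lies between the first neglected value and the sum of all neglected values.
Here we prove theorems of this kind for the approximation of passive
systems by passive systems. The main tool is the Positive Real Lemma for
\emph{generalized} positive functions, which is used even when both systems
are passive.

Let $\C_+$ and $\C_-$ be the open right and left half planes. For a
Hermitian, possibly singular, matrix $H$ put
\[
\Lb(H):=\{L:\ HL+L^*H\geq0\},\qquad
\mathbb L(H):=\{L:\ HL+L^*H>0\}.
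\]
A $p\times p$-valued rational function is \emph{positive} if its values on
$\C_+$ lie in $\Lb(I)$. It is \emph{generalized positive}, or in $\GP$, if
its values on $i\R$, off the poles, lie in $\Lb(I)$. Functions to be
approximated, and their approximants, are assumed analytic at infinity.
(This can be arranged by a change of variable $s\mapsto i\omega_0+1/s$.)
They have realizations
\[
\Psi(s)=C(sI_n-A)^{-1}B+D,\qquad
L=\begin{pmatrix}A&B\\ C&D\end{pmatrix}.
\]
We call the elements of the convex set
\[
\St(L):=\{P=P^*:\ L\in\Lb(H_P)\},\qquad H_P:=\diag\{-P,I_p\},
\]
the \emph{storage matrices} of $L$. The Positive Real Lemma reads as
follows, see \cite{AM}, \cite{DDGK} and
\cite[Lemma 1.1 and Proposition 4.2]{AL}.

\begin{lemma}\label{PRL}
Let $L$ be a minimal realization of $\Psi$.

(I) $\Psi\in\GP$ if and only if $\St(L)$ is not empty.

(II) $\Psi$ is positive if and only if $\St(L)$ contains a positive
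definite matrix.
\end{lemma}

For minimal $L$, all storage matrices are non-singular and have the same
numbers $\nu$ of positive and $\kappa$ of negative eigenvalues
(Lemma \ref{storage}). We call $(\nu,\kappa)$ the \emph{type} of $\Psi$. If
$\Psi$ has no pole on $i\R$, it has $\nu$ poles in $\C_-$ and $\kappa$ poles
in $\C_+$. For $k,l\in\{0,1,\dots,\infty\}$ let
\[
\Gc(k,l):=\{\Psi\in\GP\text{ of type }(\nu,\kappa):\ \nu\leq k,\
\kappa\leq l\}.
\]
For finite $k,l$ this is the set $\GP(k+l+p,k,p)$ introduced by Alpay and
Lewkowicz \cite{AL}, who asked for a scheme of model order reduction based
on its convex structure \cite[Section 9, item 3]{AL}. The set $\Gc(k,0)$
consists of the positive functions of McMillan degree at most $k$.

The error will also be measured by a Lyapunov inclusion. For
$Z_1,Z_2\in\Lb(I_p)$ define $d(Z_1,Z_2)\in[0,\infty]$ by
\begin{equation}\label{defd}
\begin{gathered}
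d(Z_1,Z_2):=\inf\{r\geq0:\ \diag\{Z_1,Z_2\}\in\Lb(\Gamma_r)\},\\
\Gamma_r:=\begin{pmatrix}(\cosh r)I_p&-I_p\\ -I_p&(\cosh r)I_p\end{pmatrix}.
\end{gathered}
\end{equation}
On the open cone $\mathbb L(I)$ this is the hyperbolic (Poincar\'e) metric,
\begin{equation}\label{sinh}
\sinh d(Z_1,Z_2)=
\bigl\|(Z_1+Z_1^*)^{-1/2}(Z_1-Z_2)(Z_2+Z_2^*)^{-1/2}\bigr\|.
\end{equation}
For $\Psi,\Phi\in\GP$ let $d(\Psi,\Phi)$ be the supremum of
$d(\Psi(i\omega),\Phi(i\omega))$ over the points $i\omega\in i\R$ which are
not poles, and let $\dist$ be the corresponding distance to a set. This
metric suits a component whose environment is passive but unknown.
Connecting both models to the same passive network does not increase it,
and when many components of a network are replaced, the total error is at
most the \emph{largest} of the individual errors (Corollary \ref{network}).

Our main result says that the set $\St(L)$ determines the distance from
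$\Psi$ to every class $\Gc(k,l)$.

\begin{theorem}\label{main}
Let $L$ be a minimal realization of $\Psi\in\GP$, let $0<t<1$ and let
$k,l\in\{0,1,\dots,\infty\}$. The following are equivalent.
\begin{itemize}
\item[(i)] There is $\Phi\in\Gc(k,l)$ with $d(\Psi,\Phi)\leq\artanh t$.
\item[(ii)] There are $P,\tilde P\in\St(L)$ such that $P-t^2\tilde P$ has at
most $k$ positive and at most $l$ negative eigenvalues.
\end{itemize}
When (ii) holds, \eqref{M} below realizes such a $\Phi$. Whenever
$\dist(\Psi,\Gc(k,l))$ is finite, it is attained.
\end{theorem}

The set $\St(L)$ has a least element $P_-$ and a greatest element $P_+$. By
Lemma \ref{normal}, the eigenvalues of $P_+^{-1}P_-$ can be listed as
\[
0<\sigma_\nu^2\leq\dots\leq\sigma_1^2\leq1\leq
\tau_1^{-2}\leq\dots\leq\tau_\kappa^{-2},\qquad \sigma_j,\tau_j>0.
\]
For a positive function, the $\sigma_j$ are the usual positive real
characteristic values. Put $\sigma_j=0$ for $j>\nu$, $\tau_j=0$ for
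$j>\kappa$, and $\artanh1=\infty$. A primed sum is one in which a repeated
value is counted once.

\begin{theorem}\label{bounds}
Let $\Psi\in\GP$ and let $k,l\geq0$ be integers.

(I) The characteristic values are distances:
\[
\dist(\Psi,\Gc(k,\infty))=\artanh\sigma_{k+1},\qquad
\dist(\Psi,\Gc(\infty,l))=\artanh\tau_{l+1}.
\]

(II) One has
\begin{align*}
\artanh\max\{\sigma_{k+1},\tau_{l+1}\}&\leq\dist(\Psi,\Gc(k,l))\\
&\leq\sideset{}{'}\sum_{j>k}\artanh\sigma_j+
\sideset{}{'}\sum_{j>l}\artanh\tau_j .
\end{align*}

(III) If $\Psi$ is positive of degree $n\geq1$, its distance to the positive
functions of lower degree is exactly $\artanh\sigma_n$.
\end{theorem}

Poles and spectral zeros on $i\R$ and a singular $D+D^*$ are all allowed.
Some characteristic values may then equal $1$, and by (II) the distance is
finite exactly when none of these is discarded. Both theorems also hold with
all functions and matrices real.

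The paper is arranged as follows. Section \ref{S2} discusses earlier work.
Sections \ref{S3} and \ref{S4} collect the properties of storage matrices
and of the metric. Necessity and sufficiency in Theorem \ref{main} are
proved in Sections \ref{S5} and \ref{S6}, and Theorem \ref{bounds} in
Section \ref{S7}. Section \ref{S8} treats uncertain systems and networks,
and gives an example in which the bounds are attained. Section \ref{S9}
lists open questions.

\section{A historical perspective}\label{S2}

Balancing the extreme solutions of the Positive Real Lemma, and then
truncating, goes back to Desai and Pal \cite{DP}; see also \cite{Ob}. The
standard error bound is that of Opdenacker and Jonckheere \cite{OJ}: the
scattering functions differ by at most $2\sum_{j>k}\sigma_j$ in the
$H^\infty$ norm. Guiver and Opmeer \cite{GO} obtained a bound of the same
form in the gap metric, and Green \cite{Gr} bounded the relative error of
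the spectral factor. These estimates concern one particular method. The
$\sigma_j$ give no lower bound for the $H^\infty$ error (Example
\ref{Hinf}), so a theory of optimal approximation in terms of them needs
another metric. Our upper bound, read in the $H^\infty$ norm, is never
larger than that of \cite{OJ} and is about half of it when the discarded
values are small (Corollary \ref{scatt}).

The Poincar\'e metric was brought into broadband matching by Helton
\cite{He1}, \cite{He2}. On the open cone, the facts in Section \ref{S4} are
classical. Helton, and Ball and Helton \cite{BH}, expressed by Hankel and
Toeplitz operators the distance from a strictly contractive function to the
contractive functions with a given number of poles in \emph{one} half plane.
Part (I) of Theorem \ref{bounds} is a state space counterpart of their
result. It identifies that distance with a characteristic value and removes
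strictness. A reduced model requires control of the poles in \emph{both}
half planes, which is the subject of Theorem \ref{main} and of parts (II)
and (III).

Two parallel theories, neither of which preserves positivity, guided us. In
the $H^\infty$ norm, the rank characterization of optimal models is due to
Kavrano\u{g}lu and Bettayeb \cite{KB}; see also \cite{Gri} and \cite{BDG}.
The removal of one singular value at a time is Glover's idea \cite{Gl}, and
our formula \eqref{M} resembles the descriptor form of his construction in
\cite{SCL}. In the $\nu$-gap metric there are the bounds of Vinnicombe
\cite{Vi}, with $\arcsin$ in place of $\artanh$, and the rank
characterization of Cantoni \cite{Ca}.

Treating the realization $L$ as a single matrix in a cone $\Lb(H)$ is the
point of view of \cite{CL} and \cite{AL}, continued in \cite{Le} and
\cite{AL3}. Simultaneous reduction of a cone of realizations with common
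Gramians appears in \cite[Section 5]{CL}. What lets this point of view solve
the approximation problem is \eqref{defd}: an error bound is itself a
statement of generalized positivity.

\section{Lyapunov inclusions and storage matrices}\label{S3}

We begin with three ways of passing from one inclusion to another.

\begin{lemma}\label{rules}
(a) If $L\in\Lb(\diag\{H',H''\})$, then the upper left block of $L$ lies in
$\Lb(H')$.

(b) Let $\diag\{L_1,L_2\}\in\Lb(H)$, where $H=(H_{ij})_{i,j=1}^2$. Then
$L_j\in\Lb(H_{jj})$ for $j=1,2$. If $H_{22}$ is non-singular, then also
\[
L_1\in\Lb(H_{11}-H_{12}H_{22}^{-1}H_{21}),
\]
and likewise with the indices exchanged.

(c) If a realization $L$ of $\Psi$ lies in $\Lb(\diag\{-P,G\})$, with $P$ of
the size of $A$, then $\Psi(i\omega)\in\Lb(G)$ off the poles.
\end{lemma}

\begin{proof}
Part (a) and the first claim of (b) follow by taking a diagonal block of
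the inclusion. Let $K$ be the Schur complement in (b), and let
$v=(\xi,-H_{22}^{-1}H_{21}\xi)$. Then $Hv=(K\xi,0)$, so that
\[
0\leq\re v^*H\diag\{L_1,L_2\}v=\re\xi^*KL_1\xi .
\]
For (c), let $x=(i\omega I-A)^{-1}Bu$. Then
$L(x,u)=(i\omega x,\Psi(i\omega)u)$, and the inclusion, evaluated at
$(x,u)$, gives $\re u^*G\Psi(i\omega)u\geq0$. Eigenvalues of $A$ which are
not poles are covered by continuity.
\end{proof}

A change of state coordinates acts on all storage matrices by one
congruence. We write
\[
Q_P:=H_PL+L^*H_P=
\begin{pmatrix}-PA-A^*P&C^*-PB\\ C-B^*P&D+D^*\end{pmatrix}.
\]

\begin{lemma}\label{storage}
(a) Let $L$ be a minimal realization of $\Psi\in\GP$. All elements of
$\St(L)$ are non-singular and have the same inertia. There are
$P_\pm\in\St(L)$ with $P_-\leq P\leq P_+$ for all $P\in\St(L)$. In
particular, $\St(L)$ is compact.

(b) Let $L$ be any realization of $\Psi$. If some $P\in\St(L)$ has at most
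$k$ positive and at most $l$ negative eigenvalues, then $\Psi\in\Gc(k,l)$.
\end{lemma}

\begin{proof}
(a) If $Px=0$, the semidefinite form $Q_P$ vanishes at $(x,0)$. Hence
$Q_P(x,0)=0$, that is, $PAx=0$ and $Cx=0$. So $\ker P$ is an $A$-invariant
subspace of $\ker C$, and is zero. Since $\St(L)$ is convex, the inertia is
constant on it.

The extreme solutions are those of Willems \cite{Wi}. Namely, $x^*P_+x$ is
the infimum of $\int2\re u^*y$ over the trajectories of $\dot x=Ax+Bu$,
$y=Cx+Du$ leading from $0$ to $x$ in finite time, and $-x^*P_-x$ is the
infimum over those leading from $x$ to $0$. By controllability such
trajectories exist, and any $P\in\St(L)$ bounds these infima from below by
$x^*Px$ and $-x^*Px$ respectively. Being finite infima of a Hermitian form
over the fibres of a linear map, they are Hermitian forms. Concatenation of
trajectories shows that $P_\pm\in\St(L)$.

(b) It suffices to find a minimal realization with a storage matrix which is
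the restriction of the form $P$ to a subspace. Restricting $L$ and $P$ to the
controllable subspace, we may assume that $(A,B)$ is controllable. Let
$\mathcal N$ be the unobservable subspace, $\mathcal N^\perp$ its orthogonal
with respect to $P$, and $\mathcal N_0=\mathcal N\cap\mathcal N^\perp$.

For $x\in\mathcal N_0$ we have $x^*PAx=0$. Thus $Q_P(x,0)=0$, which gives
$A^*Px=-PAx$ and $B^*Px=0$. For $z\in\mathcal N$ we get
$z^*PAx=-(Az)^*Px=0$, so $\mathcal N_0$ is $A$-invariant. Therefore
$B^*(A^*)^jPx=0$ for all $j$, and $Px=0$.

So $\mathcal N_0\subset\ker P$, while $P$ is non-degenerate on a complement
of $\mathcal N_0$ in $\mathcal N$. It follows that
$\mathcal N+\mathcal N^\perp$ is the whole space. Choose a complement of
$\mathcal N$ inside $\mathcal N^\perp$. In adapted coordinates $P$ is block
diagonal, and deleting the coordinates of $\mathcal N$ from $L$ leaves a
minimal realization of $\Psi$. Now apply Lemma \ref{rules}(a).
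\end{proof}

Conversely, a function in $\Gc(k,l)$, with $k,l$ finite, has a realization
with storage matrix $\diag\{I_k,-I_l\}$: add zero rows and columns to a
suitable minimal one. This identifies $\Gc(k,l)$ with the class in
\cite{AL}.

Call a pair of Hermitian matrices $(P,\tilde P)$ \emph{balanced} if
\begin{equation}\label{bal}
P=\diag\{Y,\ \Sigma,\ -T^{-1}\},\qquad
\tilde P=\diag\{\tilde Y,\ \Sigma^{-1},\ -T\},
\end{equation}
where $\Sigma,T$ are diagonal with diagonal entries in $(0,1)$, the matrices
$Y,\tilde Y$ are non-singular, and $1$ is the only eigenvalue of
$\tilde Y^{-1}Y$. Any block may be empty. All matrices
$\alpha Y+(1-\alpha)\tilde Y$, $\alpha\in\R$, are then non-singular. Hence,
for $0\leq t<1$,
\begin{equation}\label{Yinertia}
Y,\quad\tilde Y,\quad Y-t^2\tilde Y,\quad\tilde Y-t^2Y
\quad\text{have the same inertia.}
\end{equation}

\begin{lemma}\label{normal}
Let $L$ be a minimal realization of $\Psi\in\GP$, of type $(\nu,\kappa)$. In
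suitable coordinates $(P_-,P_+)$ is balanced. The numbers
$\sigma_1,\dots,\sigma_\nu$ are the diagonal entries of $\Sigma$, together
with a $1$ for each positive eigenvalue of $Y$. The numbers
$\tau_1,\dots,\tau_\kappa$ are the diagonal entries of $T$, together with a
$1$ for each negative eigenvalue of $Y$.
\end{lemma}

\begin{proof}
Let $W=(P_+-P_-)^{1/2}$. Let $\mu_j$ be the non-zero eigenvalues of the
Hermitian matrix $WP_+^{-1}W$, with orthonormal eigenvectors $e_j$. The
vectors $x_j=P_+^{-1}We_j$ satisfy
\[
x_i^*P_+x_j=\mu_j\delta_{ij},\qquad P_-x_j=(1-\mu_j)P_+x_j .
\]
We have $\mu_j<1$, since otherwise $P_+-\mu_j^{-1}W^2$ would be a singular
element of $\St(L)$. After rescaling $x_j$, the values of the forms
$(P_-,P_+)$ on it are $(\sigma,\sigma^{-1})$ with $\sigma^2=1-\mu_j$ if
$\mu_j>0$. They are $(-\tau^{-1},-\tau)$ with $\tau^{-2}=1-\mu_j$ if
$\mu_j<0$.

The $P_+$-orthogonal complement of the $x_j$ is also $P_-$-orthogonal to
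them, and supplies the blocks $Y,\tilde Y$. The $\mu_j$ are all the non-zero
eigenvalues of $P_+^{-1}W^2$, with algebraic multiplicity. So
$\tilde Y^{-1}Y$ has only the eigenvalue $1$. The last two claims follow by
counting signs in \eqref{bal}.
\end{proof}

\section{The hyperbolic metric as a Lyapunov inclusion}\label{S4}

The set of $r$ in \eqref{defd} is closed, and with $r$ it contains every
larger number, because $Z_1,Z_2\in\Lb(I)$. Hence, for $\Psi,\Phi\in\GP$ and
$0\leq r<\infty$,
\begin{equation}\label{dGP}
d(\Psi,\Phi)\leq r\quad\Longleftrightarrow\quad
\Gamma_r\diag\{\Psi,\Phi\}\in\GP .
\end{equation}
For $w=(u,y)$ and $w'=(u',y')$ let $[w,w']=u^*y'+y^*u'$. With $c=\cosh r$,
the relation $d(Z_1,Z_2)\leq r$ can be written as
\begin{equation}\label{block}
\begin{pmatrix}c(Z_1+Z_1^*)&-(Z_1^*+Z_2)\\
-(Z_1+Z_2^*)&c(Z_2+Z_2^*)\end{pmatrix}\geq0,
\end{equation}
or as
\begin{equation}\label{form}
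c[w_1,w_1]+c[w_2,w_2]\geq2\re[w_1,w_2]
\quad\text{for all }w_j=(u_j,Z_ju_j).
\end{equation}

\begin{proposition}\label{metric}
The function $d$ is a metric on $\Lb(I)$, with the value $\infty$ allowed.
On $\mathbb L(I)$ it satisfies \eqref{sinh}.
\end{proposition}

\begin{proof}
Symmetry and $d(Z,Z)=0$ are clear from \eqref{block}. For $c=1$ the form
\eqref{block} vanishes at every vector $(u,u)$. If it is semidefinite, these
vectors lie in its kernel, and so $Z_1=Z_2$.

Let $d(Z_1,Z_2)\leq r$ and $d(Z_2,Z_3)\leq\rho$, with $r,\rho>0$. Divide the
two inclusions by $\sinh r$ and $\sinh\rho$, and add them. This gives
$\diag\{Z_1,Z_2,Z_3\}\in\Lb(G\otimes I_p)$, where
\[
G=\begin{pmatrix}\coth r&-\csch r&0\\
-\csch r&\coth r+\coth\rho&-\csch\rho\\
0&-\csch\rho&\coth\rho\end{pmatrix}.
\]
By the addition formulas, the Schur complement of the middle block of
$G\otimes I_p$ is $\Gamma_{r+\rho}/\sinh(r+\rho)$. Lemma \ref{rules}(b) now
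gives $d(Z_1,Z_3)\leq r+\rho$.

Finally let $R_j=Z_j+Z_j^*>0$ and $\Delta=Z_2-Z_1$. Then
$Z_1^*+Z_2=R_1+\Delta$, and \eqref{block} is equivalent to
\[
c^2R_2\geq(R_1+\Delta)^*R_1^{-1}(R_1+\Delta)=R_2+\Delta^*R_1^{-1}\Delta .
\]
This proves \eqref{sinh}.
\end{proof}

For positive scalars, $d(z_1,z_2)=\frac12|\log(z_1/z_2)|$. By
\eqref{block}, the distance between two block diagonal matrices is the
maximum of the distances between their blocks.

Terminating some ports of a network $N=(N_{ij})_{i,j=1}^2$ by a load $Z$
produces
\[
N\star Z:=N_{11}-N_{12}(N_{22}+Z)^{-1}N_{21}.
\]

\begin{proposition}\label{contract}
Let $N\in\Lb(I)$ and $d(Z_1,Z_2)<\infty$. If $N_{22}+Z_1$ is non-singular,
then so is $N_{22}+Z_2$. In that case $N\star Z_j\in\Lb(I)$ and
\[
d(N\star Z_1,N\star Z_2)\leq d(Z_1,Z_2).
\]
\end{proposition}

\begin{proof}
Let $r=d(Z_1,Z_2)$ and $K_j=N+\diag\{0,Z_j\}$. Since $\Lb(\Gamma_r)$ is a
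convex cone containing $\diag\{N,N\}$, we have $d(K_1,K_2)\leq r$. In the
same way, $U_j=N_{22}+Z_j$ satisfy $d(U_1,U_2)\leq r$. If $U_2v=0$, the form
\eqref{block} for $U_1,U_2$ vanishes at $(0,v)$. Then $(U_1^*+U_2)v=0$, and
so $v=0$.

Put $v_j=(u_j,-U_j^{-1}N_{21}u_j)$. Then $K_jv_j=((N\star Z_j)u_j,0)$, so
$v_i^*K_jv_j=u_i^*(N\star Z_j)u_j$ for $i,j=1,2$. The remaining claims follow
from $K_j\in\Lb(I)$ and from \eqref{form}.
\end{proof}

Let $\Cay(Z)=(Z-I)(Z+I)^{-1}$ be the scattering matrix. By a
\emph{lossless coupling} we mean a linear map $\Theta$ of $\C^{2p}$
preserving the form $[\cdot,\cdot]$. It maps the graph of
$Z\in\mathbb L(I)$ onto the graph of a matrix $\Theta[Z]\in\mathbb L(I)$,
and by \eqref{form} it preserves $d$. The next statement identifies $d$, on
the open cone, with the worst scattering error over all lossless couplings.

\begin{proposition}\label{cayley}
For $Z_1,Z_2\in\Lb(I)$ and $r=d(Z_1,Z_2)$,
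\[
\|\Cay(Z_1)-\Cay(Z_2)\|\leq2\tanh(r/2).
\]
If $Z_1,Z_2\in\mathbb L(I)$, equality holds for the pair
$\Theta[Z_1],\Theta[Z_2]$, for some lossless coupling $\Theta$.
\end{proposition}

\begin{proof}
The $\Cay(Z_j)$ are contractions, so we may assume $r<\infty$. In the
variables $a=(y+u)/\sqrt2$ and $b=(y-u)/\sqrt2$ we have
$[w,w']=a^*a'-b^*b'$, and the graph of $Z$ is $b=\Cay(Z)a$. Taking
$a_1=a_2=a$ in \eqref{form} gives
\[
2(c-1)\|a\|^2\geq c\|b_1\|^2+c\|b_2\|^2-2\re b_1^*b_2
\geq\tfrac{c+1}2\|b_1-b_2\|^2 .
\]
As $(c-1)/(c+1)=\tanh^2(r/2)$, this is the stated inequality.

The maps $Z\mapsto V^*ZV+K$, with $V$ non-singular and $K=-K^*$, come from
lossless couplings. So do unitary changes of $a$ and of $b$. By a map of the
first kind we arrange $Z_1=I$. By the singular value decomposition of
$\Cay(Z_2)$ we then arrange $Z_2=\diag\{e^{2r_j}\}$, $r_j\geq0$. A further
congruence gives $Z_1=\diag\{e^{-r_j}\}$ and $Z_2=\diag\{e^{r_j}\}$. Now
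$r=\max r_j$ and $\Cay(Z_2)=-\Cay(Z_1)=\diag\{\tanh(r_j/2)\}$.
\end{proof}

\section{Necessity: from an approximant to two storage matrices}\label{S5}

Here and in the next section, $r=\artanh t$ and $c=\cosh r$. Thus
\[
1-t^2=c^{-2},\qquad c-c^{-1}=ct^2 .
\]

\begin{proposition}\label{nec}
In Theorem \ref{main}, (i) implies (ii).
\end{proposition}

\begin{proof}
Let $M$ be a minimal realization of $\Phi$. The direct sum of $L$ and $M$,
with separate inputs and outputs, is a minimal realization of
$\diag\{\Psi,\Phi\}$. Multiplying its output by the non-singular matrix
$\Gamma_r$ gives a minimal realization of $\Gamma_r\diag\{\Psi,\Phi\}$. By
\eqref{dGP} this function is in $\GP$. So by Lemma \ref{PRL} this
realization has a storage matrix $(X_{ij})_{i,j=1}^2$.

After reordering the coordinates, this says that $\diag\{L,M\}\in\Lb(H)$,
where
\begin{gather*}
H_{11}=\diag\{-X_{11},cI_p\},\qquad H_{22}=\diag\{-X_{22},cI_p\},\\
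H_{12}=H_{21}^*=\diag\{-X_{12},-I_p\}.
\end{gather*}
By Lemma \ref{rules}(b), $P:=X_{11}/c$ lies in $\St(L)$ and $X_{22}/c$ lies in
$\St(M)$. Hence $X_{22}$ is non-singular, with at most $k$ positive and at
most $l$ negative eigenvalues. The Schur complement of $H_{22}$ in $H$ is
\[
\diag\{-(X_{11}-X_{12}X_{22}^{-1}X_{12}^*),\ ct^2I_p\}.
\]
By Lemma \ref{rules}(b) again,
$\tilde P:=(X_{11}-X_{12}X_{22}^{-1}X_{12}^*)/(ct^2)$ lies in $\St(L)$.
Finally,
\[
P-t^2\tilde P=c^{-1}X_{12}X_{22}^{-1}X_{12}^*
\]
has at most $k$ positive and at most $l$ negative eigenvalues.
\end{proof}

\section{Sufficiency: from two storage matrices to an approximant}\label{S6}

Now let $L$ be any realization of $\Psi$, not necessarily minimal. Let
$P,\tilde P\in\St(L)$ and $0<t<1$. Choose state coordinates in which
\[
P-t^2\tilde P=\diag\{0,X\},\qquad X\text{ non-singular}.
\]
Split the coordinates of $\C^{n+p}$ into two groups. Group $0$ consists of
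the states of the zero block. Group $1$ consists of the other states and the
$p$ port coordinates. Define
\[
E:=H_P-t^2H_{\tilde P},\qquad F:=H_PL+t^2L^*H_{\tilde P}.
\]
Then $E=\diag\{0,E_{11}\}$ with $E_{11}=\diag\{-X,(1-t^2)I_p\}$. The reduced
realization is
\begin{equation}\label{M}
M:=E_{11}^{-1}\bigl(F_{11}-F_{10}F_{00}^\dagger F_{01}\bigr),
\end{equation}
where $\dagger$ denotes the Moore--Penrose inverse. Its state dimension is
the rank of $P-t^2\tilde P$. Let $\Phi$ be the function it realizes.

\begin{proposition}\label{suff}
(a) One has
\begin{equation}\label{joint}
\diag\{L,M\}\in\Lb(\mathbf H),\qquad
\mathbf H:=\begin{pmatrix}H_P&-K\\ -K^*&E_{11}\end{pmatrix},\quad
K:=\begin{pmatrix}0\\ E_{11}\end{pmatrix}.
\end{equation}

(b) The matrix $P_M:=X/(1-t^2)$ lies in $\St(M)$, and
$d(\Psi,\Phi)\leq\artanh t$.

(c) Suppose that $P=\diag\{P_0,P_1\}$ and
$\tilde P=\diag\{\tilde P_0,\tilde P_1\}$ with respect to the two groups of
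states, and that $P$ is non-singular. Then
$\tilde P_M:=P_MP_1^{-1}\tilde P_1$ also lies in $\St(M)$.
\end{proposition}

\begin{proof}
(a) If $x$ is supported in group $0$, then $H_Px=t^2H_{\tilde P}x$, and
therefore $F^*x=t^2Q_{\tilde P}x$. So $(F_{00}\ \ F_{01})$ is the first block
row of the positive semidefinite matrix $t^2Q_{\tilde P}$. In particular, the
range of $F_{01}$ lies in that of $F_{00}$.

Take any vector $(\xi,\eta)$, partitioned as in \eqref{joint}, and put
\[
\zeta=(-F_{00}^\dagger F_{01}\eta,\ \eta),\qquad
\theta=(\theta_0,\theta_1)=\xi-\zeta .
\]
By the range inclusion, $F\zeta=(0,E_{11}M\eta)$. Moreover $K\eta=E\zeta$,
so that
\[
\mathbf H(\xi,\eta)=(H_P\theta+t^2H_{\tilde P}\zeta,\ -E_{11}\theta_1).
\]
Twice the real part of the inner product of this vector with
$(L\xi,M\eta)$ is
\begin{align*}
&2\re\bigl[(H_P\theta+t^2H_{\tilde P}\zeta)^*L(\theta+\zeta)
-\theta_1^*E_{11}M\eta\bigr]\\
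&\qquad=\theta^*Q_P\theta+t^2\zeta^*Q_{\tilde P}\zeta
+2\re\bigl[\theta^*F\zeta-\theta_1^*E_{11}M\eta\bigr]\\
&\qquad=\theta^*Q_P\theta+t^2\zeta^*Q_{\tilde P}\zeta\ \geq\ 0 .
\end{align*}

(b) By Lemma \ref{rules}(b), $M\in\Lb(E_{11})$, which says that
$P_M\in\St(M)$. The matrix $\mathbf H$ has no entry linking a state to a
port, and its part on the ports is
\[
G=\begin{pmatrix}I_p&-c^{-2}I_p\\ -c^{-2}I_p&c^{-2}I_p\end{pmatrix}.
\]
By Lemma \ref{rules}(c), $\diag\{\Psi(i\omega),\Phi(i\omega)\}\in\Lb(G)$. The
matrix $V=\diag\{I_p,cI_p\}$ commutes with $\diag\{\Psi,\Phi\}$, and
$VGV=c^{-1}\Gamma_r$. Hence $d(\Psi,\Phi)\leq r$.

(c) By Lemma \ref{rules}(b), $M$ satisfies the Lyapunov inclusion whose
factor is the Schur complement of $H_P$ in $\mathbf H$. This factor is
\[
E_{11}-E_{11}H_{P_1}^{-1}E_{11}
=t^2E_{11}H_{P_1}^{-1}H_{\tilde P_1}
=t^2(1-t^2)H_{\tilde P_M}.\qedhere
\]
\end{proof}

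\begin{proof}[Proof of Theorem \ref{main}]
One implication is Proposition \ref{nec}. The other follows from
Proposition \ref{suff}(b) and Lemma \ref{storage}(b).

Suppose that $t_0=\tanh\dist(\Psi,\Gc(k,l))<1$. Then (ii) holds for every
$t\in(t_0,1)$. The set $\St(L)$ is compact and the inertia bounds are closed
conditions, so (ii) also holds for $t=t_0$. If $t_0>0$, this produces a best
approximant. If $t_0=0$, it says that $\Psi$ itself lies in $\Gc(k,l)$.
\end{proof}

\section{Characteristic values and error bounds}\label{S7}

For a balanced pair \eqref{bal} we have
\begin{align}
P-t^2\tilde P&=\diag\{Y-t^2\tilde Y,\ \Sigma-t^2\Sigma^{-1},\
-(T^{-1}-t^2T)\},\label{first}\\
\tilde P-t^2P&=\diag\{\tilde Y-t^2Y,\ \Sigma^{-1}-t^2\Sigma,\
-(T-t^2T^{-1})\}.\label{second}
\end{align}
For $0<t<1$, the last block of \eqref{first} is negative definite and the
middle block of \eqref{second} is positive definite.

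\begin{proof}[Proof of Theorem \ref{bounds}]
(I) Let $L$ be minimal and $0<t<1$. For all $P,\tilde P\in\St(L)$,
\[
P_--t^2P_+\ \leq\ P-t^2\tilde P\ \leq\ P_+-t^2P_- .
\]
So the left-hand matrix has the least possible number of positive
eigenvalues. By Lemma \ref{normal}, \eqref{Yinertia} and \eqref{first}, this
number is $\#\{j:\sigma_j>t\}$. By Theorem \ref{main}, the class
$\Gc(k,\infty)$ contains a function within $\artanh t$ of $\Psi$ if and only
if $\sigma_{k+1}\leq t$. This is the first formula. The right-hand matrix has
the least possible number of negative eigenvalues. By \eqref{second} this
number is $\#\{j:\tau_j>t\}$, which gives the second formula.

(II) The lower bound follows from (I). For the upper bound we may assume
$\sigma_{k+1}<1$ and $\tau_{l+1}<1$. We describe a reduction step, which
applies to any realization with a balanced pair $(P,\tilde P)$ of storage
matrices.

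Let $t$ be the least diagonal entry of $\Sigma$. The kernel of \eqref{first}
is spanned by the coordinates at which $\Sigma$ equals $t$, and the other
diagonal entries of the middle block are positive. Proposition \ref{suff}
yields a realization $M$ of a function within $\artanh t$, with storage
matrices $P_M$ and $\tilde P_M$. They have the block structure of
\eqref{bal}, with diagonal second and third blocks. The second block of
$P_M$ is positive, the third is negative, and by \eqref{Yinertia} the first
has the inertia of $Y$. Moreover,
\[
\tilde P_M^{-1}P_M=\tilde P_1^{-1}P_1 .
\]
After rescaling the coordinates, $(P_M,\tilde P_M)$ is therefore balanced.
The entries equal to $t$ have been removed from $\Sigma$, while the rest of
$\Sigma$, the matrix $T$ and the inertia of $Y$ are unchanged.

There is a similar step for $T$. Let $t$ be its least diagonal entry, and
apply Proposition \ref{suff} with $P$ and $\tilde P$ exchanged. By
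\eqref{second}, the two resulting storage matrices, taken in reverse order
and rescaled, form a balanced pair. The only change in $\Sigma$, $T$ and the
inertia of $Y$ is that the entries equal to $t$ are removed from $T$.

Start from a minimal realization and the pair $(P_-,P_+)$. Remove, in
increasing order, all entries of $\Sigma$ not exceeding $\sigma_{k+1}$, and
then all entries of $T$ not exceeding $\tau_{l+1}$. The last realization has
a storage matrix with at most $k$ positive and at most $l$ negative
eigenvalues. By Lemma \ref{storage}(b) its function lies in $\Gc(k,l)$. The
triangle inequality gives the bound.

(III) Take $k=n-1$ and $l=0$ in (II).
\end{proof}

Suppose that $\Psi$ is real, and take $L$ real. Then $\St(L)$ is invariant
under complex conjugation, so $P_\pm$ are real. Lemma \ref{normal} and
formula \eqref{M} then involve only real matrices. If $\Phi$ is real in
Proposition \ref{nec}, the matrix $(X_{ij})$ may be replaced by its real
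part. This proves the real versions of Theorems \ref{main} and \ref{bounds}.

We next return to the $H^\infty$ norm.

\begin{corollary}\label{scatt}
Let $\Psi$ be positive. For each $k$ there is a positive $\Phi$, of degree at
most $k$, with
\[
\|\Cay(\Psi)-\Cay(\Phi)\|_\infty
\leq2\tanh\Bigl(\frac12\sideset{}{'}\sum_{j>k}\artanh\sigma_j\Bigr)
\leq\sideset{}{'}\sum_{j>k}\frac{2\sigma_j}{1+\sqrt{1-\sigma_j^2}} .
\]
\end{corollary}

\begin{proof}
Combine Theorem \ref{bounds}(II), the existence of a best approximant, and
Proposition \ref{cayley}. If the sum is infinite, any $\Phi$ will do. The
second inequality holds because $\tanh$ is subadditive and
$\tanh(\frac12\artanh\sigma)=\sigma/(1+\sqrt{1-\sigma^2})$.
\end{proof}

\begin{example}\label{Hinf}
There is no matching lower bound in this norm. Let
$\psi(s)=\varepsilon/(s+1)$ with $\varepsilon>0$. Since $D=0$, the inequality
$Q_P\geq0$ forces $PB=C^*$. So $P_-=P_+$ and $\sigma_1=1$. Yet $\Cay(\psi)$ is
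within $2\varepsilon$ of the constant $\Cay(0)$.\qed
\end{example}

The following corollary gives a perturbation bound for the characteristic
values. It also bears on the question in \cite[Section 9, item 2]{AL} of what
the Lyapunov order between realizations means for the functions they
realize. For minimal $L$, the relation $L\leq L'$ in that order implies
$\St(L)\subset\St(L')$.

\begin{corollary}\label{order}
(a) For $\Psi,\Phi\in\GP$ and every $j\geq1$,
\[
\artanh\sigma_j(\Psi)\leq\artanh\sigma_j(\Phi)+d(\Psi,\Phi),
\]
and the same holds for $\tau_j$.

(b) Let $L$ be a minimal realization of $\Psi\in\GP$, and let $L'$, of the
same dimensions, realize $\Psi'$. If $\St(L)\subset\St(L')$, then for all
$k,l$,
\[
\dist(\Psi',\Gc(k,l))\leq\dist(\Psi,\Gc(k,l)).
\]
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{bounds}(I) and the triangle inequality.
For (b), apply Proposition \ref{nec} to $L$, and then Proposition \ref{suff}
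to $L'$ with the same $P,\tilde P$ and $t$.
\end{proof}

\section{Simultaneous reduction of uncertain systems and networks}\label{S8}

Suppose that a realization is only known to lie in
$\Lb(H_P)\cap\Lb(H_{\tilde P})$. This set is a convex cone, closed under
inversion. A polytope of realizations lies in it as soon as its vertices do,
which is a system of linear matrix inequalities in $P$ and $\tilde P$.
Proposition \ref{suff} applies to all members of the cone at once, but the
map $L\mapsto M$ is in general not linear. At the price of a factor two, one
can use a linear map instead.

\begin{theorem}\label{trunc}
Let $P=\diag\{P',\Lambda\}$ and $\tilde P=\diag\{\tilde P',\Lambda^{-1}\}$ be
Hermitian, where $\Lambda=\diag\{\lambda_j\}$ and $|\lambda_j|\neq0,1$. Put
$t_j=\min\{|\lambda_j|,|\lambda_j|^{-1}\}$. Let $L'$ be obtained from $L$ by
deleting the rows and columns corresponding to $\Lambda$. Then $L\mapsto L'$
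is a linear map
\[
\Lb(H_P)\cap\Lb(H_{\tilde P})\longrightarrow
\Lb(H_{P'})\cap\Lb(H_{\tilde P'}),
\]
and for every $L$ in its domain the functions $\Psi,\Psi'$ realized by
$L,L'$ satisfy
\[
d(\Psi,\Psi')\leq2\sum_j\artanh t_j ,
\]
where indices with the same $|\lambda_j|$ are counted once.
\end{theorem}

\begin{proof}
The first claim is Lemma \ref{rules}(a). By induction and the triangle
inequality, we may assume that all $|\lambda_j|$ are equal. Exchanging $P$
and $\tilde P$ if necessary, we may assume that their common value is $t<1$.
Then $\Lambda-t^2\Lambda^{-1}=0$.

Apply Proposition \ref{suff}, changing coordinates only among the states of
$P'$ and by a permutation. The states of $\Lambda$ belong to group $0$. So
the matrix $\mathbf H$ in \eqref{joint} is the direct sum of $-\Lambda$ and a
matrix $\mathbf H'$ with the same part $G$ on the ports. By Lemma
\ref{rules}(a), $\diag\{L',M\}\in\Lb(\mathbf H')$. As in the proof of
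Proposition \ref{suff}(b), this gives $d(\Psi',\Phi)\leq\artanh t$. Since also
$d(\Psi,\Phi)\leq\artanh t$, the claim follows.
\end{proof}

Any two positive definite storage matrices can be brought to diagonal,
mutually inverse form by a change of coordinates, so the theorem applies to
them. Applied to the pair in Lemma \ref{normal}, it shows that balanced
truncation of a $\GP$ function, discarding only values less than $1$, stays
in $\GP$ and obeys twice the upper bound of Theorem \ref{bounds}(II).

The uncertainty may also lie in the way components are connected.

\begin{corollary}\label{network}
Let $\Psi_j,\Phi_j\in\GP$ satisfy $d(\Psi_j,\Phi_j)\leq r<\infty$ for
$j=1,\dots,m$. Let $N$ be any rational $\GP$ function for which
$N\star\diag\{\Psi_1,\dots,\Psi_m\}$ is defined. Then
$N\star\diag\{\Phi_1,\dots,\Phi_m\}$ is defined, and the distance between the
two is at most $r$.
\end{corollary}

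\begin{proof}
Proposition \ref{contract} applies at all but finitely many points of $i\R$.
The remaining points which are not poles are covered by continuity in
\eqref{block}.
\end{proof}

Thus each component can be reduced separately, with a bound depending
neither on the interconnection nor on the number of components.

\begin{example}\label{sharp}
We show that the bounds are attained, using a balanced form as in \cite{Ob}.
Choose any $1>\gamma_1>\dots>\gamma_n>0$, and let $\psi_n$ be realized by
\[
A=-\Bigl(\frac1{\gamma_i+\gamma_j}\Bigr)_{i,j=1}^n,\qquad
B=C^*=\Bigl(\frac1{1-\gamma_i}\Bigr)_{i=1}^n,\qquad D=\frac12 .
\]
For $P=\diag\{\gamma_j\}$, every entry of $Q_P$ equals $1$. So $P\in\St(L)$
and $\psi_n$ is positive. Since $L=L^*$, also $P^{-1}\in\St(L)$.

Let $\beta(z)=\prod_j(z-\gamma_j)/(z+\gamma_j)$. Two expressions for the
reproducing kernel of the span of the functions $1/(z+\gamma_j)$ in the
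Hardy space of $\C_+$ give the rational identity
\[
\sum_{i,j}\frac{(-A^{-1})_{ij}}{(z+\gamma_i)(w+\gamma_j)}
=\frac{1-\beta(z)\beta(w)}{z+w}.
\]
Taking $z=w=-1$ we obtain
\begin{equation}\label{dc}
\psi_n(0)=\frac12\prod_{j=1}^n\Bigl(\frac{1+\gamma_j}{1-\gamma_j}\Bigr)^2,
\qquad\psi_n(\infty)=\frac12 .
\end{equation}
These two values are at distance $2\sum_j\artanh\gamma_j$. By the triangle
inequality and Theorem \ref{bounds}(II),
\[
\sum_j\artanh\gamma_j\leq\dist(\psi_n,\Gc(0,0))\leq\sum_j\artanh\sigma_j .
\]
On the other hand, Proposition \ref{suff} with $\tilde P=P^{-1}$ and
$t=\gamma_j$, together with Theorem \ref{bounds}(I), gives
$\sigma_j\leq\gamma_j$. Hence $\sigma_j=\gamma_j$ for all $j$, and the upper
bound in Theorem \ref{bounds}(II) is attained for $k=l=0$.

The truncation of this realization to its first $k$ states realizes
$\psi_k$. By \eqref{dc},
\[
d(\psi_n(0),\psi_k(0))=2\sum_{j>k}\artanh\sigma_j .
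\]
So the bound of Theorem \ref{trunc} is attained for every $k$. For these
functions, the error of balanced truncation is at least twice that of the
model constructed in Section \ref{S7}, at every order.\qed
\end{example}

\section{Concluding remarks}\label{S9}

We close with three questions which the results above leave open.

\medskip\noindent
1. Computation.
For $k=l=0$, condition (ii) of Theorem \ref{main} reads $P=t^2\tilde P$ and
is convex for fixed $t$. When $k$ or $l$ is infinite, or when a single state
is removed, the distance is given by Theorem \ref{bounds}. In the other
cases (ii) involves a rank constraint, and we have no efficient method for
deciding it.

\medskip\noindent
2. Irrational functions.
We have treated rational functions only. It is natural to expect Theorem
\ref{bounds} to extend to positive functions with summable characteristic
values.

\medskip\noindent
3. The Lyapunov order.
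By Corollary \ref{order}(b), two minimal realizations with the same storage
matrices give functions at the same distance from every class $\Gc(k,l)$. To
what extent does the convex set $\St(L)$ determine the function itself?

\end{document}
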